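# How Population Shift Compounds in Online Strategic Decision Making: A Cube Law for Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who experiments on one population of privately informed agents often needs a policy for another. Hu et al. (2025) bound the cost of this transfer by a concentrability term. We ask how large the cost really is when the probability of each type changes by a factor of at most $e^{\delta}$. Over $H$ steps their term can reach $e^{\delta(H-1)}$, and a change of measure on trajectories costs $e^{\Theta(\delta^2H)}$. We prove that, up to polynomial factors, the worst-case number of episodes needed for an $\epsilon$-optimal target policy is

$$\exp\Theta\left(\min\left\{\delta^2H,\ \frac{\delta^3\kappa H}{\log\big(e+\delta^3\kappa H/\log(H/\epsilon)\big)}\right\}\right).$$

Here $\kappa$ is the pushforward coverability of the source dynamics, which is at most $d$ in a $d$-dimensional linear model. The upper bound allows infinite state spaces and confounded data, and it needs no mixing. The lower bound holds once $\kappa\gtrsim\log^3(1/\delta)+\log^*H$. We also obtain a sharp simulation lemma with error $\delta\kappa^{1/3}H^{4/3}$.

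## 1 Introduction

Policies for strategic agents are often tested on one population and deployed on another. A contract is piloted in one city, or a mechanism is tuned on simulated users. In a sequential problem the difference between the populations accumulates. Each agent's private type moves the state, so the target population can drive the system to states that the experimenter almost never sees.

Hu et al. (2025) formalize this situation as the *online strategic interaction model*. Their algorithm OPME removes confounding with instrumental variables and learns an $\epsilon$-optimal target policy from $\tilde O(\epsilon^{-2})$ source episodes. The bound is proportional to a knowledge transfer term $C^{\mathrm f}_h$, which compares the occupancy measures of the two populations.

An experimenter may know how the populations differ, but she rarely knows how their occupancy measures differ. Suppose that the two type distributions have likelihood ratio in $[e^{-\delta},e^{\delta}]$.

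> *How does a shift of size $\delta$ in each agent compound over $H$ agents, and for which $\delta$ does transfer have polynomial cost?*

A pointwise comparison of trajectories gives the exponent $\delta H$. Discarding atypical trajectories gives $\delta^2H$. However, the learner only has to reach the target's states, and a state retains limited evidence about the population that produced it. We show that this lowers the exponent to about $\delta^3\kappa H$ whenever all transition laws at a step lie below one measure of mass $\kappa$.

Our contributions are as follows.

- **A change-of-measure inequality for Markov chains** (Theorem 5.5). It holds on general state spaces and covers tabular, linear and bounded Gaussian dynamics. It also yields a simulation lemma with horizon dependence $H^{4/3}$.
- **The sample complexity of transfer** (Theorems 5.7 and 5.8). OPME attains the bound in the abstract, and no algorithm has a better exponent, including the logarithm in the denominator. For polylogarithmic $\kappa$, the tolerable shift is about $H^{-1/3}$. The two standard arguments give $H^{-1}$ and $H^{-1/2}$.

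### 1.1 Related Work

**Strategic MDPs and transfer.** Yu, Yang and Fan (2022) introduced strategic MDPs in the offline setting. Our model and algorithm are those of Hu et al. (2025). Liao, Ren and Yang (2026) study offline transport under confounding, with bounds in terms of norms of source-to-target weights. Wu et al. (2026) study tabular learning from shifted source data together with target interaction. We allow no target interaction, and we derive overlap from a one-step condition.

**Coverage in RL.** Pushforward coverage appears in Xie and Jiang (2021) and Amortila, Foster and Krishnamurthy (2024). We use the potential argument of Xie et al. (2023) and the idea of clipping density ratios (Amortila et al., 2024). In those works coverability controls exploration within one MDP. Here it also controls how fast two MDPs drift apart. The classical simulation lemma (Kearns and Singh, 2002) gives error $O(\delta H^2)$ in our setting, and Pinsker's inequality gives $O(\delta H^{3/2})$.

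**Composition of likelihood ratios.** The $\delta^2H$ bound is the advanced composition theorem of Dwork, Rothblum and Vadhan (2010). We borrow the reduction to one hidden bit per step from Kairouz, Oh and Viswanath (2015). Amplification by mixing (Balle et al., 2019) requires the chain to forget its past. Our condition permits absorbing states.

**Finite memory and mass movement.** Testing with finite memory goes back to Cover (1969) and Hellman and Cover (1970). The closest earlier result is due to Braverman, Garg and Zamir (2021). They show that $H^{-1/3}$ is the bias at which the width needed to test $H$ coins with constant error changes from logarithmic to polynomial. The exponent $1/3$ for finite automata is therefore theirs, and our hard instance follows their idea of recursing without a stack. Our inequality assumes no finite memory, and it determines the exponentially small source probabilities that govern learning. The energy estimate in Lemma A.2 adapts the spread-versus-variance argument of Paterson et al. (2009) for the overhang problem.

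## 2 Preliminaries

We consider episodic MDPs with a standard Borel state space $\mathcal S$, a set of $A<\infty$ actions, horizon $H\ge3$ and a fixed initial state $s_1$. Rewards lie in $[0,1]$. Transitions and policies may depend on the step, and policies are Markov. A *mixture* draws one policy at the start of an episode. A policy or mixture is $\epsilon$-optimal if its expected total reward is within $\epsilon\in(0,1]$ of the optimum.

For probability densities $x,y$ and $z>0$, the hockey-stick divergence is

$$E_z(y\|x)=\int(y-zx)_+ .$$

As a function of $z$ it is convex, nonincreasing, $1$-Lipschitz and at most $1$. At $z=1$ it equals the total variation distance.

## 3 The Online Strategic Interaction Model

At step $h$ the interaction proceeds as follows.

- The principal observes $s_h$ and chooses $a_h$.
- A new agent draws a private type $t_h$, independently of the past, and privately best-responds.
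- The principal observes feedback $e_h\sim F_h(\cdot\mid s_h,a_h,t_h)$, a reward $r_h$ and the next state $s_{h+1}$.

Types follow $\mathcal P^{\mathrm s}_h$ in the source and $\mathcal P^{\mathrm t}_h$ in the target. Given $(s_h,a_h,t_h)$, the law of $(e_h,r_h,s_{h+1})$ depends on neither the past nor the population. The learner knows $F$ and $\mathcal P^{\mathrm t}$ and interacts only with the source.

There are unknown structural functions $R_h^*$ and $P_h^*$ such that, under either population and for every bounded $g$,

$$\mathbb E[r_h-R_h^*(s_h,a_h,e_h)\mid s_h,a_h]=0,\qquad \mathbb E[g(s_{h+1})-P_h^*g(s_h,a_h,e_h)\mid s_h,a_h]=0.\tag{3.1}$$

This is the condition under which Hu et al. work. The residuals may be correlated with $e_h$ through the type.

### 3.1 Motivation

The term $C_h^{\mathrm f}$ is the largest ratio of a candidate model's mean squared error under the target to its mean squared error under the source, over candidates and policies. It can be very large in simple models.

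**Example 3.1 (Client retention).** Types are $\pm1$, with mean $\tanh(\delta/2)$ in the target and $-\tanh(\delta/2)$ in the source. The likelihood ratios are $e^{\pm\delta}$. Let $e_h=t_h$. A relationship stays active until the first agent of type $-1$ arrives. If two candidate rewards differ only in the active state at step $H$, then $C_H^{\mathrm f}=e^{\delta(H-1)}$.

The target itself almost never reaches this state, so the state is irrelevant to learning. We need to know how rare a state that matters to the target can be in the source.

### 3.2 Planning and Notation

For $\bullet\in\{\mathrm s,\mathrm t\}$ and a function or kernel $\nu(s,a,e)$ at step $h$, let $\nu^\bullet(s,a)$ be its average over $t\sim\mathcal P_h^\bullet$ and $e\sim F_h(\cdot\mid s,a,t)$. A candidate $(R,P)$ defines the *aggregated target MDP* $(R^{\mathrm t},P^{\mathrm t})$. By (3.1), the true functions give the true target MDP.

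We write $d_h^{\bullet,\pi}$ for the law of $(s_h,a_h)$ under policy $\pi$, and $V^{\bullet,\pi}$ for the value of $\pi$. The letters $c,C$ denote positive absolute constants, and $\log^*$ is the iterated logarithm.

## 4 Algorithm and Methodology

The learner has finite classes $\mathcal R_h$ of $[0,1]$-valued rewards and $\mathcal P_h$ of kernels. She also has finite discriminator classes $\mathcal G_h$ of functions $\mathcal S\to[0,H]$ and $\mathcal F_h$ of $[-H,H]$-valued functions of $(s,a)$.

The *residual* $\hat\nu$ of $R\in\mathcal R_h$ is $R(s_h,a_h,e_h)-r_h$. The residual of $(P,g)\in\mathcal P_h\times\mathcal G_{h+1}$ is $Pg(s_h,a_h,e_h)-g(s_{h+1})$. The corresponding *errors* are $\nu=R-R_h^*$ and $\nu=(P-P_h^*)g$. For a failure probability $\alpha$, set

$$\iota=\log\Big(4H\max_h|\mathcal R_h||\mathcal P_h||\mathcal G_{h+1}||\mathcal F_h|/\alpha\Big),\qquad\beta=9H^2\iota .$$

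**Algorithm 1 (OPME-G of Hu et al.).** For $k=1,\dots,K$:

1. Keep the candidates $(R,P)$ whose residuals, at every step $h$ and for every $g\in\mathcal G_{h+1}$, satisfy
$$\max_{f\in\mathcal F_h}\sum_{j<k}\Big[f(s_h^j,a_h^j)\hat\nu^j-\tfrac12f(s_h^j,a_h^j)^2\Big]\le\beta .$$
2. Choose the kept candidate whose aggregated target MDP has the largest optimal value.
3. Run its optimal policy $\pi^k$ in the source.

Output the uniform mixture of $\pi^1,\dots,\pi^K$.

### 4.1 Explanation of the Analysis

Fix a policy and follow the curve $z\mapsto E_z$ between the target and source laws on the grid $z_j=e^{j\delta}$. Observing one more type can at most replace each value by an average of its two neighbors. If this happened at every grid point, the curve would follow a heat equation, which gives the exponent $\delta^2H$.

Our main observation is that passing through a transition limits this averaging. Grid point $j$ is averaged at a rate $\rho_j\in[0,1]$, and these rates sum to $O(\kappa)$ over the entire grid (Lemma B.1). This holds even when the state takes a continuum of values.

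A window of unit length in $\log z$ contains about $1/\delta$ grid points. If it receives total rate $N$, the curve must drop across it by a fraction of at least $ce^{-C\delta^3N}$ (Lemma A.2). All windows share a budget of $O(\kappa H)$. Across $J$ windows, the curve therefore falls by a factor of at least $\exp(cJe^{-C\delta^3\kappa H/J})$. This accounts for both the cube and the logarithm.

## 5 Theoretical Results and Analysis

### 5.1 Assumptions

**Assumption 5.1 (Population shift).** For some $0<\delta\le1/20$ and all $h$, we have $e^{-\delta}\mathcal P_h^{\mathrm s}\le\mathcal P_h^{\mathrm t}\le e^{\delta}\mathcal P_h^{\mathrm s}$.

**Assumption 5.2 (Pushforward coverability).** For each $h$ there is a measure $m_h$ of mass at most $\kappa$ such that $\Pr^{\mathrm s}(s_{h+1}\in\cdot\mid s_h=s,a_h=a)\le m_h$ for all $s,a$.

The learner need not know $\delta$, $\kappa$ or $m_h$. Assumption 5.2 covers the standard examples, including the linear and Gaussian models of Hu et al.

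- *Tabular models.* Counting measure gives $\kappa=|\mathcal S|$.
- *Linear models.* If $P_h^*(\cdot\mid s,a,e)=\phi(s,a,e)^\top\mu_h(\cdot)$ with $\phi\in\mathbb R^d$, we may take $\kappa=d$. Choose a basis of maximal volume from the closure of the set of source transition laws. By Cramer's rule every such law has coefficients in $[-1,1]$, so it lies below the sum of the basis.
- *Gaussian dynamics.* Let $s_{h+1}$ be a point of $[-B,B]^{d_{\mathrm s}}$, depending arbitrarily on $(s_h,a_h,e_h,t_h)$, plus standard Gaussian noise. Integrating the supremum of the densities gives $\kappa=(1+B\sqrt{2/\pi})^{d_{\mathrm s}}$.

The next assumption is taken from Hu et al. and is used only for learning.

**Assumption 5.3 (Realizability and ill-posedness).** We have $R_h^*\in\mathcal R_h$ and $P_h^*\in\mathcal P_h$. The class $\mathcal G_h$ contains the step-$h$ optimal value function of every aggregated candidate. There is $\tau\ge1$ such that every step-$h$ error $\nu$ satisfies $\nu^{\mathrm s}\in\mathcal F_h$ and, for every policy $\pi$,

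$$\mathbb E_{d_h^{\mathrm s,\pi}}[(\nu^2)^{\mathrm s}]\le\tau\,\mathbb E_{d_h^{\mathrm s,\pi}}[(\nu^{\mathrm s})^2].$$

**Definition 5.4 (Truncated transfer term).** Let $\Gamma(\eta)$ be the least $z\ge1$ such that $E_z(d_h^{\mathrm t,\pi}\|d_h^{\mathrm s,\pi})\le\eta$ for all $\pi$ and $h$. For $L\ge1$, put

$$\Lambda=\delta^3\kappa H,\qquad\Psi_L=\min\Big\{\delta^2H,\ \frac{\Lambda}{\log(e+\Lambda/L)}\Big\}.$$

### 5.2 Sample Complexity Results

**Theorem 5.5 (Cube law).** Under Assumptions 5.1 and 5.2, for every $L\ge1$,

$$\log\Gamma(e^{-L})\le C\big(\Psi_L+\Psi_L^{1/3}L^{2/3}\big).$$

Moreover, $\mathrm{TV}(d_h^{\mathrm t,\pi},d_h^{\mathrm s,\pi})\le C\delta(\kappa H)^{1/3}$ for all $\pi$ and $h$.

The proof applies to any two Markov chains with a common starting state whose kernels have ratio in $[e^{-\delta},e^\delta]$, provided that one of them satisfies the domination in Assumption 5.2.

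**Corollary 5.6 (Simulation lemma).** Under the same assumptions, every policy satisfies

$$|V^{\mathrm t,\pi}-V^{\mathrm s,\pi}|\le C\delta\kappa^{1/3}H^{4/3}.$$

This order is attained whenever $\Lambda\le1$ and $C\log^3H\le\kappa\le\sqrt H$.

For the learning results, set $L=\log(H/\epsilon)$ and $\Psi=\Psi_L$.

**Theorem 5.7 (Upper bound).** Under Assumptions 5.1–5.3, Algorithm 1 returns an $\epsilon$-optimal mixture for the target, with probability at least $1-\alpha$, after

$$K=\tilde O\Big(\frac{H^4\kappa A(\kappa A+\tau\iota)}{\epsilon^2}\Big)\cdot\exp\Big(C\big(\Psi+\Psi^{1/3}L^{2/3}\big)\Big)$$

source episodes.

**Theorem 5.8 (Lower bound).** Let $0<\delta\le1/20$, $\kappa\ge C(\log^3(1/\delta)+\log^*H)$ and $\Psi\ge CL$. There are two models satisfying Assumptions 5.1–5.3 such that any learner that is $\epsilon$-optimal with probability at least $2/3$ in both needs $K\ge\frac13e^{c\Psi}$ episodes.

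The models have at most $\kappa$ states, two types, two actions, $\tau=1$ and classes of size at most three at each step. The bound holds even if the transitions and both populations are known.

Since $\Psi^{1/3}L^{2/3}\le\Psi+L$, the two theorems give the rate in the abstract. They also locate the boundary of efficient transfer. Suppose that $\kappa,A,\tau,\iota$ are polynomial in $H/\epsilon$ and that $\kappa$ is as in Theorem 5.8. Then the worst-case sample complexity is polynomial in $H/\epsilon$ if and only if

$$\delta=O\left(\max\left\{\Big(\frac LH\Big)^{1/2},\ \Big(\frac L{\kappa H}\Big)^{1/3}\right\}\right).$$

**Example 5.9 (Linear MDPs).** Take $d=H^{0.1}$, $\delta=H^{-0.4}$ and $\epsilon=1/\mathrm{poly}(H)$. The term $C_H^{\mathrm f}$ can be $\exp\Theta(H^{0.6})$, and the trajectory bound is $\exp\Theta(H^{0.2})$. Here $\Lambda=H^{-0.1}$, so the exponential factor in Theorem 5.7 is $1+o(1)$.

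**Remark 5.10.** The logarithm in $\Psi$ matters. For fixed $\delta$, $\kappa$ and $\epsilon$, transfer always costs at most $\exp O(H/\log H)$. A cost of $e^{\Omega(H)}$ is possible exactly when $\kappa=\Omega(\log H)$.

## 6 Discussion and Conclusion

We have determined, up to constants, the worst-case exponent of knowledge transfer in the online strategic interaction model. It depends on the one-step shift, the horizon and the coverability of the dynamics. Confounding enters only through the prefactor.

The results have several limits. We do not optimize the prefactor or the constants. The lower bound uses step-dependent transitions and does not cover $\kappa$ below the stated threshold. It applies to tabular and linear transitions, while for Gaussian dynamics we prove only the upper bound. Finally, Theorem 5.7 needs (3.1) under both populations, which restricts how transitions may be confounded. Theorem 5.5 and Corollary 5.6 do not use (3.1).

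## Appendix A. Auxiliary Lemmas

**Lemma A.1 (Standard inequalities).**

(i) *Ville.* A nonnegative supermartingale started at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

(ii) *Maximal Azuma–Hoeffding.* Suppose that a martingale starts at $0$ and that its $i$th increment lies in a predictable interval of length $c_i$. It ever reaches $u>0$ with probability at most $\exp(-2u^2/\sum_ic_i^2)$.

**Lemma A.2 (Averaging with a budget).** Let $n\ge14$. Let $0=\zeta_0<\dots<\zeta_{2n}=1$ have gaps at most $\Delta=1.2/n$, with $\zeta_n\in[1/4,1/2]$. For $0<i<2n$, let $\mathsf QD(\zeta_i)$ be the value at $\zeta_i$ of the chord of $D$ over $[\zeta_{i-1},\zeta_{i+1}]$. Suppose that $D_1,\dots,D_H$ are nonnegative and concave on $[0,1]$, and that

$$D_{h+1}(\zeta_i)\ge(1-\rho_{h,i})D_h(\zeta_i)+\rho_{h,i}\mathsf QD_h(\zeta_i)\qquad(0<i<2n),\tag{A.1}$$

where $\rho_{h,i}\in[0,1]$ and $\sum_{h,i}\rho_{h,i}=N$. Then, for every $h$,

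$$D_h(\zeta_n)\ge\tfrac18e^{-360N/n^3}D_1(\zeta_n).$$

*Proof.* First suppose that $\Delta^3N\le1/50$. We may assume $D_1(\zeta_n)=1$. Let $T_1$ be the tent that equals $0$ at the endpoints and $1$ at $\zeta_n$. Define piecewise linear functions $T_h$, zero at the endpoints, by equality in (A.1). The recursion is monotone, so $T_h\le D_h$ at the nodes.

Put $u_h=T_h-T_{h+1}$ and $g_h=T_h-\mathsf QT_h$. At interior nodes, $u_h=\rho_hg_h$ and $g_{h+1}=(1-\rho_h)g_h+\mathsf Qu_h$. By induction $g_h,u_h\ge0$, so each $T_h$ is concave.

Let $k_{h,i}\ge0$ be the drop in the slope of $T_h$ at $\zeta_i$. If the adjacent gaps are $a$ and $b$, then $g_h(\zeta_i)=k_{h,i}ab/(a+b)$. Hence $u_h(\zeta_i)\le\rho_{h,i}k_{h,i}\Delta/2$. Integration by parts gives

$$\int (T_h')^2-\int (T_{h+1}')^2=\sum_iu_h(\zeta_i)(k_{h,i}+k_{h+1,i}).$$

Summing over $h$ yields $\sum_{h,i}u_h(\zeta_i)k_{h,i}\le\int(T_1')^2\le16/3$. By Cauchy–Schwarz,

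$$\sum_h\int u_h\le\Delta\sum_{h,i}\sqrt{u_h(\zeta_i)k_{h,i}}\,\sqrt{\rho_{h,i}\Delta/2}\le\sqrt{8\Delta^3N/3}<\tfrac14 .$$

Since $\int T_1=1/2$, we get $\int T_h\ge1/4$ for every $h$. Let $\ell\ge T_h$ be a supporting line at $\zeta_n$. Then

$$T_h(\zeta_n)\ge\tfrac14(\ell(0)+\ell(1))=\tfrac12\int\ell\ge\tfrac18 .$$

In general, a single time step contributes at most $2n\Delta^3\le1/50$ to $\Delta^3N$. Divide time greedily into maximal blocks that each contribute at most $1/50$. Two consecutive blocks contribute more than $1/50$, so there are at most $1+100\Delta^3N$ blocks. Each loses a factor of at most $8$, and $100(1.2)^3\log8<360$. ∎

**Lemma A.3 (Coverability potential; cf. Xie et al., 2023).** Let $w_1,\dots,w_K\le\bar m$ be measures, where $\bar m$ has mass at most $M$. Suppose that $|f_k|\le H$ and $\sum_{j<k}\int f_k^2\,dw_j\le b$ for all $k$. Then

$$\sum_k\int|f_k|\,dw_k\le\sqrt{2MK(MH^2+b)\log(1+K)}.$$

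*Proof.* Let $a_k=dw_k/d\bar m\in[0,1]$ and $W_k=1+\sum_{j<k}a_j$. By Cauchy–Schwarz, the square of the left side is at most

$$\Big(\int\sum_k\frac{a_k^2}{W_k}\,d\bar m\Big)\Big(\sum_k\int W_kf_k^2\,d\bar m\Big).$$

Since $a_k^2/W_k\le2\log(W_{k+1}/W_k)$, the first factor is at most $2M\log(1+K)$. The second is at most $K(MH^2+b)$. ∎

## Appendix B. Missing Proofs

### B.1 The Cube Law

Fix a policy. Both populations use the same law of the action given the state, so it suffices to compare the laws of $s_h$. The state kernels satisfy $e^{-\delta}K_h^{\mathrm s}\le K_h^{\mathrm t}\le e^\delta K_h^{\mathrm s}$ and $K_h^{\mathrm s}\le m_h$. Put $\lambda=1/(1+e^\delta)$ and

$$K_h^+=\frac{(1-\lambda)K_h^{\mathrm t}-\lambda K_h^{\mathrm s}}{1-2\lambda},\qquad K_h^-=\frac{(1-\lambda)K_h^{\mathrm s}-\lambda K_h^{\mathrm t}}{1-2\lambda}.$$

These are probability kernels, and

$$K_h^{\mathrm s}=\lambda K_h^++(1-\lambda)K_h^-,\qquad K_h^{\mathrm t}=(1-\lambda)K_h^++\lambda K_h^-,\qquad K_h^\pm\le m_h/\lambda .$$

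Thus each chain draws an independent sign $\sigma_h$ and then moves by $K_h^{\sigma_h}$. The sign is $+$ with probability $\lambda$ in the source and $1-\lambda$ in the target.

Let $\Phi_h(z)$ be the hockey-stick divergence of the target law of $(s_h,\sigma_h)$ from its source law. Define

$$\mathsf Qf(z)=(1-\lambda)f(ze^{-\delta})+\lambda f(ze^{\delta}).$$

This is the value at $z$ of the chord of $f$ over $[ze^{-\delta},ze^\delta]$, so $\mathsf Qf\ge f$ for convex $f$.

Let $x,y$ be the source and target densities of $s_h$, and put $f_s(z)=(y(s)-zx(s))_+$. Summing over the two signs gives

$$\Phi_h=\int\mathsf Qf_s\ \ge\ \int f_s .\tag{B.1}$$

Hence $\Phi_h$ bounds the divergence of the state laws. Also $\Phi_1(z)=0$ for $z\ge e^\delta$.

**Lemma B.1 (Rate budget).** Let $z_j=e^{j\delta}$ for $j\in\mathbb Z$. For each $h$ there are $\rho_{h,j}\in[0,1]$ with $\sum_j\rho_{h,j}\le4.2\kappa$ and

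$$\Phi_{h+1}(z_j)\le(1-\rho_{h,j})\Phi_h(z_j)+\rho_{h,j}\mathsf Q\Phi_h(z_j).$$

*Proof.* Write $\omega=(s_h,\sigma_h)$, and let $g_\omega(z)$ be the integrand defining $\Phi_h(z)$. Let $k(s\mid\omega)\le1/\lambda$ be the density of the next state with respect to $m_h$. This density is the same in both populations. Let $x,y,f_s$ refer to $s_{h+1}$. The positive part of an integral is at most the integral of the positive part, so

$$f_s\le\int k(s\mid\omega)g_\omega\,d\omega,\qquad \mathsf Qf_s\le\int k(s\mid\omega)\mathsf Qg_\omega\,d\omega .\tag{B.2}$$

Let $U_j=\{s:z_{j-1}x(s)<y(s)<z_{j+1}x(s)\}$. For $s\notin U_j$, the function $f_s$ is affine on $[z_{j-1},z_{j+1}]$, so $\mathsf Qf_s(z_j)=f_s(z_j)$. In (B.1), apply the first inequality of (B.2) outside $U_j$ and the second inside it. This gives

$$\Phi_{h+1}(z_j)\le\int\Big[g_\omega(z_j)+\Pr(s_{h+1}\in U_j\mid\omega)\,(\mathsf Qg_\omega-g_\omega)(z_j)\Big]d\omega .$$

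We have $\mathsf Qg_\omega\ge g_\omega$, and the probability is at most $\rho_{h,j}:=\min\{1,m_h(U_j)/\lambda\}$. This proves the recursion. Each state belongs to at most two sets $U_j$, so $\sum_j\rho_{h,j}\le2\kappa/\lambda\le4.2\kappa$. ∎

**Lemma B.2 (Decay across windows).** Let $\bar\Phi=\max_{h\le H}\Phi_h$ and $C_0=3024$. For integers $14\le n\le1/\delta$ and $J\ge1$,

$$\bar\Phi(z_{Jn})\le\bar\Phi(1)\exp\Big(-\frac J8\,e^{-C_0\kappa H/(n^3J)}\Big).$$

*Proof.* For $1\le i\le J$, consider the window $[z_{(i-1)n},z_{(i+1)n}]$. Let $N_i$ be the sum of $\rho_{h,j}$ over all $h<H$ and all interior grid points of the window. Each grid point is interior to at most two windows, so $\sum_iN_i\le8.4\kappa H$.

Rescale the window affinely to $[0,1]$ and put $w=n\delta\le1$. The middle node moves to $1/(1+e^w)\in[1/4,1/2]$. All gaps are at most $\delta/(1-e^{-2w})\le1.2/n$.

Let $\ell$ be the chord of the convex function $\bar\Phi$ over the window. The functions $D_h=\ell-\Phi_h$ are concave and nonnegative there. They satisfy (A.1) by Lemma B.1, because $\mathsf Q\ell=\ell$. Also $D_1(z_{in})=\ell(z_{in})$.

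With $\theta_i=\frac18e^{-360N_i/n^3}$, Lemma A.2 gives $\Phi_h(z_{in})\le(1-\theta_i)\ell(z_{in})$ for every $h$. Since $\bar\Phi$ is nonincreasing,

$$\bar\Phi(z_{in})\le(1-\theta_i)\bar\Phi(z_{(i-1)n}).$$

Multiply over $i$, use $1-\theta\le e^{-\theta}$, and apply Jensen's inequality to $\sum_i\theta_i$. ∎

**Proof of Theorem 5.5.** Let $\varphi(u)=u+u^{1/3}L^{2/3}$, which is increasing. It suffices to prove $\log\Gamma(e^{-L})\le C\varphi(u)$ for each of the two entries $u$ of the minimum defining $\Psi_L$.

*First entry.* The state is obtained from the signs by a channel common to both populations. The log-likelihood ratio of the signs is $\delta\sum_h\sigma_h$, with target mean at most $\delta^2H/2$. By Lemma A.1(ii), it exceeds $\delta^2H/2+\delta\sqrt{2HL}$ with target probability at most $e^{-L}$. This suffices, since $\sqrt{uL}\le\varphi(u)$.

*Second entry.* Put $v=\Lambda/L$. If $v\ge1$, take $n=\lfloor1/\delta\rfloor$ and $J=\lceil16C_0\Lambda/\log(ev)\rceil$. Then $\kappa H/n^3\le8\Lambda$. Using $\log(ev)\le2\sqrt{v/e}$, we obtain

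$$\frac J8e^{-C_0\kappa H/(n^3J)}\ge\frac J{8\sqrt{ev}}\ge L .$$

Lemma B.2 gives $\log\Gamma(e^{-L})\le Jn\delta\le C\Lambda/\log(e+v)$.

If $v<1$, take $n=\lfloor(\kappa H/L)^{1/3}\rfloor\le1/\delta$. When $n\ge14$, we have $\kappa H/n^3\le8L$, and $J=\lceil16C_0L\rceil$ gives

$$\log\Gamma(e^{-L})\le Jn\delta\le C\Lambda^{1/3}L^{2/3}.$$

When $n<14$, we have $H\le\kappa H<14^3L$. The pointwise bound $\log\Gamma(e^{-L})\le\delta H\le196\Lambda^{1/3}L^{2/3}$ then gives the same conclusion. Since $\log(e+v)<2$, this proves the claim for the second entry.

*Total variation.* Take $n=\lceil14(\kappa H)^{1/3}\rceil$. If $n\delta>1$, the claim is trivial. Otherwise Lemma B.2 with $J=1$ gives $\bar\Phi(z_n)\le(1-c)\bar\Phi(1)$. The function $\bar\Phi$ is $1$-Lipschitz, so $c\bar\Phi(1)\le z_n-1\le2n\delta$. ∎

**Proof of the upper bound in Corollary 5.6.** At each $(s,a)$, the mean rewards under the two populations differ by at most $e^\delta-1\le2\delta$. Add the total variation bound and sum over $h$. ∎

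### B.2 Analysis of the Algorithm

The next lemma is a version of the confidence bounds of Hu et al. We include a short proof.

**Lemma B.3.** With probability at least $1-\alpha$, the true model is always kept, and every step-$h$ error $\nu$ of a candidate kept in episode $k$ satisfies

$$\sum_{j<k}\mathbb E_{d_h^{\mathrm s,\pi^j}}[(\nu^{\mathrm s})^2]\le8\beta .$$

*Proof.* Fix $h$, a residual and $f\in\mathcal F_h$. Let $X_j=f\hat\nu^j-f^2/2$, evaluated in episode $j$, and let $v_j=\mathbb E_{d_h^{\mathrm s,\pi^j}}f^2$. Then $|X_j|\le\frac32H|f|$. By (3.1), the mean of $X_j$ given earlier episodes is $-v_j/2$ for a residual of the true model. It is $v_j/2$ when $f=\nu^{\mathrm s}$.

Put $Y_j=X_j$ in the first case and $Y_j=-X_j$ in the second. With $t=1/(9H^2)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E[e^{tY_j}\mid\text{past}]\le e^{-tv_j/4}$. By Ville's inequality, except with probability $e^{-\iota}$,

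$$\sum_{j<k}(Y_j+v_j/4)\le\beta\quad\text{for all }k .$$

The definition of $\iota$ allows a union bound over all these cases. The first case shows that the true model is kept. In the second case, a kept candidate has $\sum_{j<k}X_j\le\beta$, so $\sum_{j<k}v_j\le8\beta$. ∎

**Proof of Theorem 5.7.** Work on the event of Lemma B.3. Let $(R^k,P^k)$ be the candidate chosen in episode $k$, with optimal value functions $V_h^k$. Optimism and telescoping of the Bellman equations give

$$\max_\pi V^{\mathrm t,\pi}-V^{\mathrm t,\pi^k}\le\sum_h\mathbb E_{d_h^{\mathrm t,\pi^k}}\Big[(R_h^k-R_h^*)^{\mathrm t}+\big((P_h^k-P_h^*)V_{h+1}^k\big)^{\mathrm t}\Big].$$

Fix $h$ and one of the two errors, and call it $\nu_k$. Put $\eta=\epsilon/(4H^2)$, $\Gamma=\Gamma(\eta)$ and

$$w_k=\min\{d_h^{\mathrm t,\pi^k},\ \Gamma d_h^{\mathrm s,\pi^k}\}.$$

By Definition 5.4, $\mathbb E_{d_h^{\mathrm t,\pi^k}}|\nu_k^{\mathrm t}|\le H\eta+\int|\nu_k^{\mathrm t}|\,dw_k$.

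Jensen's inequality and Assumption 5.1 give $(\nu_k^{\mathrm t})^2\le e^\delta(\nu_k^2)^{\mathrm s}$. Assumption 5.3 and Lemma B.3 therefore yield

$$\sum_{j<k}\int(\nu_k^{\mathrm t})^2\,dw_j\le8e^\delta\Gamma\tau\beta .$$

Every $w_k$ lies below the product of $e^\delta m_{h-1}$ and counting measure on actions, where $m_0$ is the point mass at $s_1$. This product has mass at most $2\kappa A$. By Lemma A.3, the output has suboptimality at most

$$2H^2\eta+CH^2\sqrt{\frac{\kappa A(\kappa A+\Gamma\tau\iota)\log(1+K)}K}.$$

The first term equals $\epsilon/2$. Finally, $\eta\ge e^{-4L}$ and $\Psi_{4L}\le4\Psi_L$, so Theorem 5.5 gives the required bound on $\Gamma$. ∎

## Appendix C. The Necessity of the Exponent

The hard environment tests which population it faces, and it reveals rewards only if the test accepts.

Consider independent $\pm1$ coins with mean $\gamma$ in the target and $-\gamma$ in the source, where $0<\gamma\le1/4$. A *test* is a randomized automaton with time-dependent transitions that reads one coin per step and finally accepts or rejects. Its *width* is the largest number of states at any time. It has *strength* $m$ if it rejects the target with probability at most $e^{-m}$ and accepts the source with probability at most $e^{-m}$. The AND or the OR of consecutive copies of a test needs one extra absorbing state.

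**Lemma C.1.** If $M\ge16$ and $\kappa\ge C(\log^3(1/\gamma)+\log^*M)$, there is a test of strength $M$, width at most $\kappa-1$ and length at most

$$C\Big(\frac M{\gamma^2}+\frac{M^2}{\gamma^3\kappa}\Big).$$

*Proof.* Put $\ell=\kappa/8$ and $b=\lceil\log_2(1/\gamma)\rceil$. We may assume that $\ell/b^3$ exceeds a large absolute constant. Let $m_0=\min\{M,\max\{16,\gamma\ell/60\}\}$. Steps 1 and 2 construct a test of strength $m_0$ and width at most $4\ell$ with

$$\frac{\text{length}}{m_0^2}\le C\Big(\frac1{\gamma^2M}+\frac1{\gamma^3\ell}\Big).\tag{C.1}$$

*Step 1: the case $\gamma\ell>960$.* Sum $N=\lceil2(m_0+1)/\gamma^2\rceil$ coins. Reject if the sum ever leaves $(-2\gamma N,2\gamma N)$, and otherwise accept if the final sum is positive. By Lemma A.1(ii), each error is at most $2e^{-\gamma^2N/2}\le e^{-m_0}$. The width is at most $4\gamma N+2\le9m_0/\gamma\le\ell$. Since $1/m_0\le1/M+60/(\gamma\ell)$, (C.1) holds.

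*Step 2: the case $\gamma\ell\le960$.* Here $m_0=16$. We keep the counter at full precision only when it lies in a window scheduled by the clock.

Let $J\ge0$ be the least integer with $2^J\ell\ge960/\gamma$. Then $J\le b$ and $2^J\ell\le1920/\gamma$. For $0\le j\le J$, set

$$\ell_j=2^j\ell\Big(1-\frac j{2b}\Big),\qquad G_j=b2^j\mathbb Z .$$

Rounding to $G_j$ means unbiased random rounding to an adjacent grid point.

For a half-open interval $I$ of length $\ell_j$, we define a routine $\mathrm{Add}_j(I)$. It starts with a counter $X\in I\cap G_j$, lasts $8^jb^3$ steps and adds $4^jb^3$ coins to $X$.

- $\mathrm{Add}_0(I)$ adds the next $b^3$ coins and rounds to $G_0$.
- For $j\ge1$, let $I^+$ be the interval concentric with $I$ of length $2\ell_{j-1}$, with halves $I_1,I_2$. There are four rounds, each with two slots of $8^{j-1}b^3$ steps. If $X\in I_i$ at the start of a round, run $\mathrm{Add}_{j-1}(I_i)$ in slot $i$ and hold $X$ fixed in the other slot. Reject if the returned value lies outside $I^+$. After four rounds, round to $G_j$.

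The test starts at $X=0$ and calls $\mathrm{Add}_J([-\ell_J/2,\ell_J/2))$ exactly $\lceil60/(\gamma^24^Jb^3)\rceil$ times. It rejects if a call returns a value outside this interval. Otherwise it accepts if the final counter is positive.

*Length.* We have $\gamma^24^Jb^3\le1920^2b^3/\ell^2\le60$. Hence the number $N$ of coins added in a full run satisfies $60\le\gamma^2N\le120$. The length is $2^JN\le C/(\gamma^3\ell)$.

*Width.* The clock determines the scheduled interval and slot at every level. A counter held in a first slot is waiting for its call, and one held in a second slot has completed it. So the state only records rejection, a counter inside $\mathrm{Add}_0$, or a level $j$ with a held value in $I^+\cap G_{j-1}$. The width is at most

$$1+(\ell+2b^3+1)+J(2\ell/b+1)\le4\ell .$$

*Error.* Whether a coin is added is decided before it is read, so the added coins are i.i.d. The order of additions and roundings is the same on every run. Until an early rejection, the counter therefore agrees with a free counter that performs these operations without range checks.

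During one call at level $j$, the free counter moves by a drift of size at most $\gamma4^jb^3$ plus a martingale. The squared increment ranges of this martingale sum to at most

$$4\cdot4^jb^3+\sum_{i=0}^j4^{j-i}(b2^i)^2\le6\cdot4^jb^3 .$$

The interval $I^+$ extends $I$ by a margin of $2^j\ell/(4b)$ on each side. The drift is at most half this margin, because $\gamma2^j\le1920/\ell$. The martingale reaches half the margin in absolute value with probability at most $2\exp(-\ell^2/(192b^5))$. There are at most $N\le120\cdot4^b$ calls, so these probabilities sum to at most $e^{-20}$.

Over the whole run, the martingale stays below $\gamma N$ in absolute value except with probability $2e^{-\gamma^2N/3}\le2e^{-20}$. On that event $|X|<2\gamma N\le\ell_J/2$ throughout, and the final sign is correct. Each error is thus at most $3e^{-20}<e^{-16}$.

*Step 3: amplification.* We alternate OR and AND, in the manner of Valiant (1984). Given a test of strength $m$ with $16\le m<M$, let

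$$q=\min\{\lfloor e^{\sqrt m}\rfloor,\lceil2M/m\rceil\}.$$

Take the AND of $q$ copies of the OR of $q$ copies. The two errors are at most $qe^{-qm}$ and $(qe^{-m})^q$. The new test has strength $m'=q(m-\log q)$, and $\frac34qm\le m'\le3M$. Its width grows by two. The ratio of length to squared strength grows by a factor of at most $(1-m^{-1/2})^{-2}$.

If $q=\lceil2M/m\rceil$, then $m'\ge M$ and we stop. Otherwise $m'\ge4m$ and $\sqrt{m'}/2\ge e^{\sqrt m/2}$. So at most $\log^*M+1$ rounds are needed, and the ratio grows in total by at most $\prod_{i\ge0}(1-2^{-i}/4)^{-2}\le4$. The length bound follows from (C.1). The width is at most $\kappa/2+2\log^*M+2\le\kappa-1$. ∎

**Proof of Theorem 5.8.** Use the populations of Example 3.1, so that $\gamma=\tanh(\delta/2)\ge\delta/3$. An agent chooses a sign and is paid if it matches her type. The feedback is her choice, so $e_h=t_h$.

Let $M=16+\log(\Psi/L)$. Since $\Psi\le\Lambda$ and $\Psi\le H/400$, we have $M\le17\log(e+\Lambda/L)$ and $M\le H$. Lemma C.1 gives a test of strength $M$ and length at most $C_1MH/\Psi$, for an absolute constant $C_1\ge1$.

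Take the AND of $q=\lfloor\Psi/(2C_1M)\rfloor$ copies. Because $\Psi/L$ is large, $q\ge\Psi/(4C_1M)$. The resulting test has width at most $\kappa$ and length $n\le H/2$. Its acceptance probabilities satisfy

$$p^{\mathrm s}\le e^{-qM}\le e^{-\Psi/(4C_1)},\qquad p^{\mathrm t}\ge\exp(-2qe^{-M})\ge e^{-L/2}=\sqrt{\epsilon/H}.$$

Let the state follow this test for $n$ steps, whatever the actions. It then stays in an absorbing accept or reject state. In model $i\in\{1,2\}$, the reward is

$$R_h^i(s,a,e)=\mathbf 1\{h>n,\ s=\text{accept},\ a=i\}.$$

Take $\mathcal R_h=\{R_h^1,R_h^2\}$, $\mathcal F_h=\{0,\pm(R_h^1-R_h^2)\}$, and singleton classes $\mathcal P_h$ and $\mathcal G_h$. Errors do not depend on $e$, so $\tau=1$.

For any policy or mixture, the target suboptimalities in the two models sum to

$$p^{\mathrm t}(H-n)\ge\sqrt{\epsilon H}/2>2\epsilon .$$

Thus no output is $\epsilon$-optimal in both. The learner's observations in the two models can be coupled to agree until a source episode is accepted. This happens within $K$ episodes with probability at most $Kp^{\mathrm s}$. Success with probability $2/3$ in both models therefore requires $Kp^{\mathrm s}\ge1/3$. ∎

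**Proof of sharpness in Corollary 5.6.** Let $\gamma=C_2(\kappa H)^{-1/3}$ for a large absolute constant $C_2$. The hypotheses give $\delta\le\gamma\le1/4$. Since $\kappa\le\sqrt H$, Lemma C.1 supplies a test of strength $16$ and length at most $H/2$. Its acceptance probability rises by at least $1/2$ as the coin mean moves from $-\gamma$ to $\gamma$.

Divide $[-\gamma,\gamma]$ into at most $5\gamma/\delta$ intervals of length at most $\delta/2$. Across one of them, the acceptance probability rises by at least $\delta/(10\gamma)$. Use its endpoints as the source and target means, which satisfy Assumption 5.1. Pay reward $1$ at every step after acceptance. The two values then differ by at least

$$\frac{H\delta}{20\gamma}=c\,\delta\kappa^{1/3}H^{4/3}.\qquad∎$$
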